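# Rejection-Free Markov Chain Monte Carlo Data Association: Near-Linear Time on Typical Scans at Fixed Detection Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a randomized approximation scheme for joint probabilistic data association (JPDA) whose cost is governed by the posterior mean likelihood mass of the false alarms. Consider $K$ targets, an input of size $m$, and likelihood ratios at most $R$. On every scan, the scheme estimates all association probabilities to a fixed accuracy in expected time $\tilde O(Rm)$, where $\tilde O$ hides logarithmic factors, including powers of $\log R$. No lower bound on the likelihoods is needed. If the scan is generated by the JPDA model with detection probability $p_{\mathrm d}<1$, the expected time is $\tilde O(m+K/(1-p_{\mathrm d}))$ on all but any fixed fraction of scans. This bound holds for arbitrary predicted densities and every positive clutter rate. The earlier near-linear bounds require $R$ to be constant, and the fastest earlier scheme without that restriction takes cubic time.

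## I. Introduction

A tracking filter must decide at each scan which measurements come from which targets and which are false alarms. The JPDA filter [1] averages over these decisions, using the posterior probability $\beta_{jk}$ that measurement $j$ comes from target $k$. Computing $\beta_{jk}$ exactly is as hard as computing a permanent [2], so large problems call for approximation.

Let there be $K$ targets and $N$ measurements. Put $n=K+N$, and let $m$ be $n$ plus the number of admissible measurement–target pairs. Let $R\geq1$ bound the likelihood ratio of a detection against a miss together with a false alarm. This ratio grows without bound as the sensor becomes sharper or the clutter thinner. Existing approximation methods fall into three groups.

- *Practical methods* include belief propagation [3] and Gibbs sampling over targets [4]. They have cheap iterations but do not come with a near-linear time guarantee at arbitrary accuracy.
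- *Local Markov chains* build on the matching chain of Jerrum and Sinclair [5]. Oh, Russell, and Sastry [6] used it for Markov chain Monte Carlo data association (MCMCDA). They proved a mixing time of $\tilde O(R_0^4K^2Nn)$, where $R_0$ bounds both the likelihood ratios and their reciprocals. For equal edge weights, Chen *et al.* [7] obtained $\tilde O(R^4\Delta^2m)$, where $\Delta$ is the maximum degree. For a fixed common weight, Miao and Yin [8], using covariance bounds of [9], obtained sampling time $\tilde O_R(m)$, and $\tilde O_R(n)$ from a warm start. The subscript marks constants that depend on $R$.
- *Permanent algorithms* [10] apply because the JPDA posterior can be encoded by the perfect matchings of an $n\times n$ matrix. They handle arbitrary weights. The fastest, by Chen, Guo, Vigoda, and Yang [11], takes time $\tilde O(n^3)$.

Our main contribution is a rejection-free MCMCDA algorithm whose running time, on scans from the model that JPDA itself assumes, is near-linear in the input size and polylogarithmic in $R$ at any fixed $p_{\mathrm d}<1$. Its accuracy guarantee holds on every scan. A sharper analysis of the chain in [6] could not give this result, because that chain can need $R$ steps on typical scans with only two targets.

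There are two technical results. The first bounds the cost of any scan by a quantity $\Phi$ that we call its *clutter load*. The goal, as in [6], is relative error $\epsilon_1$ for the probabilities above $\epsilon_2$. We meet it for all pairs simultaneously in expected time

$$\tilde O\Big(m+\Phi+\frac{K+\min\{\Phi,RK\}}{\epsilon_1^2\epsilon_2}\Big).$$

In the worst case this is $\tilde O(Rm+RK\epsilon_1^{-2}\epsilon_2^{-1})$. The corresponding bound in [6] is $\tilde O(R_0^4K^2Nn\,\epsilon_1^{-2}\epsilon_2^{-1})$.

The second result is that the mean clutter load under the model is exactly $Kp_{\mathrm d}/(1-p_{\mathrm d})$. The clutter rate, the sensor noise, the dimension, and the spacing of the targets all cancel. For $p_{\mathrm d}$ close or equal to one, we also obtain posterior samples in time $\tilde O(m+K^2)$ on typical scans. Posteriors of model-generated matchings were studied by Fan, Wee, and Yang [12], who consider local approximation for geometric data at a particular noise scale. Our result uses no geometry.

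Several tools come from earlier work. The Bochner method for particle systems is due to Boudou *et al.* [13]. The closest use of it is in [11], which proves a spectral gap of at least one for a different chain, one that allows conflicting assignments, and then bounds the number of simulated events. Passing to rapid mixing through a super-Poincaré inequality [14] was done for matchings in [8]. The idea of analyzing learned rates with a weak Poincaré inequality also comes from [8]. We use the correlation inequalities of Heilmann and Lieb [15], and the Nishimori principle that the truth is distributed as a posterior sample [16]. The steps added here are:

- an induction giving a super-Poincaré inequality with only logarithmic loss in the weights;
- an annealing schedule that keeps the jump rate at $O(n+\Phi)$ far from equilibrium;
- the evaluation of $\Phi$ under the tracking model.

Section II states the problem and Section III collects facts about Markov chains. Section IV presents the algorithm and its guarantees for arbitrary scans. Section V treats scans generated by the model.

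## II. Single-Scan Data Association

### A. Problem Formulation

The targets act independently. Target $k$ is detected with probability $p_k$, and a detection has the predicted density $q_k$ on the surveillance region. False alarms form an independent Poisson process with intensity $\lambda(y)>0$ and finite total mass. The scan $y=(y_1,\dots,y_N)$ lists all measurements in uniformly random order. The setting of [6] has $p_k=p_{\mathrm d}$ and $\lambda\equiv\lambda_{\mathrm f}$.

An *association* is a map $\omega:\{1,\dots,K\}\to\{0,\dots,N\}$ that takes no nonzero value twice. Target $k$ is *missed* if $\omega(k)=0$. A measurement is *free* if no target is assigned to it. The joint density of the scan and the true association is

$$\frac{e^{-\int\lambda}}{N!}\prod_{j\text{ free}}\lambda(y_j)\prod_{k:\,\omega(k)=0}(1-p_k)\prod_{k:\,\omega(k)\neq0}p_kq_k(y_{\omega(k)}).\tag{1}$$

Until Section V-B we assume $p_k<1$. The posterior is then

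$$\pi(\omega)=\frac{w(\omega)}{Z},\qquad w(\omega)=\prod_kw_{\omega(k)k},\tag{2}$$

where $Z$ is the normalizing constant, $w_{0k}=1$, and

$$w_{jk}=\frac{p_kq_k(y_j)}{(1-p_k)\lambda(y_j)}\qquad(j\geq1).\tag{3}$$

Gating replaces some of these weights by zero.

### B. Association Probabilities and the Clutter Load

An *instance* is any array of nonnegative weights $w_{jk}$ with $w_{0k}=1$, whether or not it arises from (3). Let $E$ be the set of pairs $(j,k)$ with $j\geq1$ and $w_{jk}>0$, and let $\Omega$ be the support of (2). Inputs have $K,N\geq1$, and we set

$$n=K+N,\qquad m=|E|+n,\qquad R=\max_{j\geq0,\,k}w_{jk}\geq1.$$

The association probabilities are $\beta_{jk}=\pi(\omega(k)=j)$ for $j\geq0$. Estimates are *$(\epsilon_1,\epsilon_2)$-good* if

$$|\hat\beta_{jk}-\beta_{jk}|\leq\epsilon_1\max\{\beta_{jk},\epsilon_2\}\quad\text{for all }j,k.\tag{4}$$

This implies the accuracy guarantee of [6, Theorem 3].

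Let $x_j=\pi(j\text{ is free})$ and $d_j=\sum_kw_{jk}$. Define

$$S_k(\omega)=\sum_{j\text{ free}}w_{jk},\qquad\Phi_k=\mathbb E_\pi S_k,\qquad\Phi=\sum_k\Phi_k=\sum_{j\geq1}d_jx_j.\tag{5}$$

We call $\Phi$ the *clutter load*. A measurement with a large likelihood ratio contributes little to it if some target almost surely explains that measurement.

Running times count real arithmetic operations and uniform or exponential random draws at unit cost. The notation $\tilde O$ hides powers of the logarithms of $n$, $R$, and the reciprocal error parameters.

## III. Continuous-Time Markov Chain Monte Carlo

Consider an irreducible chain on a finite set, with jump rates $Q(\omega,\omega')$ and reversible distribution $\pi$. Norms, inner products, and variances are taken under $\pi$. Put

$$\mathcal Lf(\omega)=\sum_{\omega'}Q(\omega,\omega')\big(f(\omega)-f(\omega')\big),\qquad\mathcal E(f)=\langle f,\mathcal Lf\rangle,\qquad P_t=e^{-t\mathcal L}.$$

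The operator $P_t$ evolves densities relative to $\pi$ and does not increase the $L^1$ norm. It satisfies

$$\frac{d}{dt}\|P_tf\|_2^2=-2\mathcal E(P_tf).\tag{6}$$

The spectral gap is at least one if $\operatorname{Var}f\leq\mathcal E(f)$ for all $f$. In that case $\operatorname{Var}P_tf\leq e^{-2t}\operatorname{Var}f$. The mixing time $\tau(\delta)$ is the time after which the chain is within total variation distance $\delta$ of $\pi$ from every initial state.

Let $\nu_t$ be the law of the chain at time $t$. The relative entropy $\mathrm{KL}(\nu_t\|\pi)$ does not increase with $t$. Its variational formula therefore gives, for every function $F$,

$$\mathbb E_{\nu_t}F\leq\mathrm{KL}(\nu_0\|\pi)+\log\mathbb E_\pi e^F.\tag{7}$$

The chain can be simulated one jump at a time, without rejections [17]. The expected number of jumps is the time integral of the expected total jump rate. A running time bound thus needs control of both the mixing time and the jump rate.

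## IV. Rejection-Free MCMCDA

### A. Algorithm

Fix *speeds* $a_k\in(0,1]$. In the chain $\mathcal M(w,a)$, target $k$ moves to the index $j\neq\omega(k)$ at rate $a_kw_{jk}$, provided that $j=0$ or $j$ is free. These are the addition, deletion, and switch moves of [6], except that a switch always keeps its target and the rates are different.

The chain is reversible with respect to (2). It is irreducible because every state communicates with the association in which all targets are missed. We write $\mathcal M(w)$ when all speeds are one. The total jump rate of $\mathcal M(w)$ is at most $K+\sum_{j\text{ free}}d_j$, which has stationary mean $K+\Phi$.

**Algorithm 1** Rejection-free MCMCDA (single jump)

1. Give each free measurement $j$ the rate $\sum_ka_kw_{jk}$. Give each target $k$ with $\omega(k)\neq0$ the rate $a_k$.
2. Advance the clock by an exponential time whose parameter is the sum of these rates.
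3. Select one of these measurements or targets with probability proportional to its rate.
4. If target $k$ is selected, set $\omega(k)=0$. If measurement $j$ is selected, draw $k$ with probability proportional to $a_kw_{jk}$ and set $\omega(k)=j$.

We keep the rates of step 1 in a binary tree of partial sums, and we keep a fixed table of cumulative weights for each measurement. Setup takes $O(m)$ time. A jump changes at most three leaves of the tree and takes $O(\log n)$ time.

Before the chain has mixed, measurements with large $d_j$ may be free, and the jump rate may be far above $K+\Phi$. Algorithm 2 avoids this by capping each $d_j$ and doubling the cap in stages.

**Algorithm 2** Posterior sampling with accuracy $\delta$

1. Replace every weight below $\delta/n^2$ by zero and recompute the $d_j$.
2. Set $\rho=n^3R/\delta$ and start with all targets missed.
3. For $i=0,1,\dots,\lceil\log_2(KR)\rceil$, continue from the current state by running $\mathcal M(w^{(i)})$ for time $51\log^2\rho$, where
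$$w^{(i)}_{jk}=\frac{w_{jk}}{\max\{1,d_j/2^i\}}\qquad(j\geq1).$$
4. Return the final state.

Once a sample is available, targets with many free alternatives can be slowed down. Algorithm 3 does this and then averages along a trajectory.

**Algorithm 3** Estimation of the association probabilities

1. Set $\delta=\epsilon_1^2\epsilon_2^2/(1000n^2R)$, $b=32R\log\delta^{-1}$, and $T=40/(\epsilon_1^2\epsilon_2)$.
2. Draw independent samples $\omega^\circ$ and $\omega_0$ by Algorithm 2 with accuracy $\delta$.
3. Set $a_k=b/\max\{b,S_k(\omega^\circ)\}$.
4. Run $\mathcal M(w,a)$ from $\omega_0$ for time $T$. For each pair with $w_{jk}>0$, record the fraction of time during which $\omega(k)=j$.
5. Perform steps 2–4 independently $M$ times, where $M$ is the least odd integer at least $\log_2(m/\eta)$. Return the median for each pair.

Each jump updates only one of the time counters in step 4. None of the algorithms needs to know $\Phi$.

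### B. Analysis

Call an instance *$\rho$-bounded* if $\rho\geq n+5$ and all its positive weights lie in $[1/\rho,\rho]$. The proofs of the theorems are in the Appendix.

**Theorem 1:** For every instance, the spectral gap of $\mathcal M(w)$ is at least one. If the instance is $\rho$-bounded, then $\tau(\delta)\leq50\log^2\rho+\log\delta^{-1}$ for $0<\delta<1$.

The next theorem converts this bound on clock time into a bound on work.

**Theorem 2:** For every instance and $0<\delta\leq1/2$, the output of Algorithm 2 is within total variation distance $\delta$ of $\pi$. Its expected running time is $O\big((m+\Phi)\log^4(nR/\delta)\big)$.

**Theorem 3:** Let $0<\epsilon_1,\epsilon_2\leq1$ and $0<\eta<1/2$. For every instance, Algorithm 3 returns $(\epsilon_1,\epsilon_2)$-good estimates with probability at least $1-\eta$. With $\ell=\log(nR/(\epsilon_1\epsilon_2))$, its expected running time is

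$$O\left(\Big[(m+\Phi)\ell^4+\frac{K+\sum_k\min\{\Phi_k,R\}}{\epsilon_1^2\epsilon_2}\,\ell^2\Big]\log\frac m\eta\right).$$

*Remark 1:* Since $\Phi\leq R|E|$, the time is $\tilde O(Rm+RK\epsilon_1^{-2}\epsilon_2^{-1})$ on every instance. The smallest positive weight does not appear, so the gating threshold used in the analysis of [6] is unnecessary.

*Remark 2:* Lemma 4 below gives $\Phi_k\leq(1-\beta_{0k})/\beta_{0k}$. Suppose every target has posterior miss probability at least $\beta_*$. Then the time is $\tilde O(m+K\beta_*^{-1}\epsilon_1^{-2}\epsilon_2^{-1})$, with no assumption on how the scan was generated.

## V. Scans Generated by the Model

In this section the scan is random, with the law given in Section II-A. Expected running time still refers to the algorithm's own randomness on a given scan.

### A. Detection Probability Below One

**Theorem 4:** For any predicted densities $q_k$, any positive clutter intensity $\lambda$ of finite mass, and any $p_k<1$, the weights (3) satisfy

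$$\mathbb E\,\Phi=\sum_{k=1}^K\frac{p_k}{1-p_k}.$$

Consequently, if all $p_k\leq p_{\mathrm d}<1$ and $0<\gamma<1$, then with probability at least $1-\gamma$ over the scan, Algorithm 3 has expected running time

$$\tilde O\Big(m+\frac{K}{\gamma(1-p_{\mathrm d})\epsilon_1^2\epsilon_2}\Big).$$

*Remark 3:* The chain of [6] admits no such bound. Take two targets with the same uniform predicted density on a region of unit volume, and let $\lambda_{\mathrm f}$ be small. With probability $p_{\mathrm d}^2e^{-\lambda_{\mathrm f}}$, the scan consists of their two detections. All four weights then equal $R=p_{\mathrm d}/((1-p_{\mathrm d})\lambda_{\mathrm f})$. That chain leaves a full assignment with probability $1/(4R)$ per step, and the assignment has posterior probability below $1/2$. Reaching distance $1/4$ therefore takes at least $R$ steps. On the same scan $\Phi<4$.

*Remark 4:* The filter need not know the clutter intensity or the detection probabilities exactly. Suppose its intensity and its odds $p_k/(1-p_k)$ are each within a factor $c$ of the true ones. Its weights are then $u_kv_jw_{jk}$ with $u_k,v_j\in[1/c,c]$. Write them as $(cu_k)w_{jk}/(c/v_j)$. By parts (a) and (c) of Lemma 4, their clutter load is at most $c^2\Phi$.

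*Remark 5:* Suppose target $k$ has a fixed gate of $q_k$-probability $G_k>0$. Condition on the event that no detection falls outside its own gate. The scan then follows the same model, with $q_k$ conditioned on the gate and with detection odds $p_{\mathrm d}G_k/(1-p_{\mathrm d})$. Its weights (3) are exactly the gated weights of [6]. Theorem 4 therefore applies to gated JPDA conditionally on this event.

### B. Detection Probability Near One

Suppose all $p_k$ equal $p_{\mathrm d}\geq K/(K+1)$, where $p_{\mathrm d}=1$ is allowed. Define the posterior directly from (1). We propose associations using the smaller detection probability $K/(K+1)$, whose weights are $w'_{jk}=Kq_k(y_j)/\lambda(y_j)$.

The $i$th proposal is drawn by Algorithm 2 with weights $w'$ and accuracy $\delta/(2i^2)$. A proposal with $z$ missed targets is accepted with probability $\theta^z$, where $\theta=K(1-p_{\mathrm d})/p_{\mathrm d}\leq1$ and $0^0=1$. The first accepted proposal is returned.

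**Theorem 5:** Let $K/(K+1)\leq p_{\mathrm d}\leq1$ and $0<\delta,\gamma<1$. On every scan of positive density, this procedure returns a sample within total variation distance $\delta$ of the posterior. With probability at least $1-\gamma$ over the scan, its expected running time is $\tilde O((m+K^2)/\gamma)$, where $R$ in the logarithms refers to $w'$.

*Remark 6:* Theorems 2, 4, and 5 together cover every common detection probability. On all but any fixed fraction of scans, one sample costs $\tilde O\big(m+K\min\{(1-p_{\mathrm d})^{-1},K\}\big)$. By Chernoff's bound, $O(\epsilon_1^{-2}\epsilon_2^{-1}\log(m/\eta))$ independent samples with $\delta=\epsilon_1\epsilon_2/2$ give good estimates with probability at least $1-\eta$.

## VI. Conclusions

We have bounded the cost of approximating JPDA by the input size and the clutter load of the scan. The mean load under the JPDA model is the sum of the prior odds of detection. At a fixed detection probability below one, typical scans can therefore be processed in near-linear time, with polylogarithmic dependence on the likelihood ratios.

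This typical-scan guarantee assumes that the predicted densities are correct. For adversarial scans our bound remains linear in $R$. All results concern a single scan, and we have not evaluated the algorithm experimentally.

## VII. Appendix

### A. Proof of Theorem 1

All speeds are one in this subsection. A *switch* $s=(k,i,j)$ consists of a target $k$ and indices $0\leq i<j$ with $w_{ik}w_{jk}>0$. Its *reduced instance* is obtained by deleting target $k$ and the measurements in $\{i,j\}\setminus\{0\}$. A subscript $s$ refers to this instance, which may have no targets or no measurements.

For $\sigma\in\Omega_s$, let $\sigma^i\in\Omega$ be its extension that assigns $k$ to $i$. Define

$$\partial_sf(\sigma)=f(\sigma^j)-f(\sigma^i),\qquad c_s=\frac{w_{ik}w_{jk}Z_s}{Z},\qquad\kappa_s(\sigma)=1+\sum_{l\text{ free in }\sigma}w_{lk}.$$

The last sum runs over measurements of the reduced instance. Since $c_s\pi_s(\sigma)=\pi(\sigma^i)w_{jk}=\pi(\sigma^j)w_{ik}$, we have

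$$\mathcal E(f)=\sum_sc_s\|\partial_sf\|_{2,s}^2.\tag{8}$$

The proof uses three lemmas.

**Lemma 1:** For every $f$,

$$\|\mathcal Lf\|_2^2\geq\sum_sc_s\Big(\mathbb E_s\big[\kappa_s(\partial_sf)^2\big]+\mathcal E_s(\partial_sf)\Big).$$

*Proof:* Let $D_{jk}(\omega)$ be the change in $f$ when target $k$ moves to $j$. Then $(\mathcal Lf)^2$ is the sum of $w_{jk}w_{j'k'}D_{jk}D_{j'k'}$ over ordered pairs of available moves. We divide the pairs into three classes.

(i) *The same target moves.* Fix $k$ and the assignments of the other targets. Let $A$ be the set of indices that $k$ may occupy, and let $W=\sum_{i\in A}w_{ik}$. Write $f_i$ for the value of $f$ when $k$ occupies $i$. Then

$$\sum_{i\in A}w_{ik}\Big(\sum_{j\in A}w_{jk}(f_j-f_i)\Big)^2=W\sum_{i<j\text{ in }A}w_{ik}w_{jk}(f_j-f_i)^2,$$

because both sides equal $W^3$ times the variance of $f_i$ under the probabilities $w_{ik}/W$. For $s=(k,i,j)$ we have $W=\kappa_s+h_s$, where $h_s=\sum_{l\in\{i,j\}\setminus\{0\}}w_{lk}$. This class therefore has expectation

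$$\sum_sc_s\mathbb E_s\big[(\kappa_s+h_s)(\partial_sf)^2\big].$$

(ii) *Different targets move to the same measurement $j\neq0$.* At each state these terms sum to

$$\sum_{j\text{ free}}\Big[\Big(\sum_kw_{jk}D_{jk}\Big)^2-\sum_kw_{jk}^2D_{jk}^2\Big]\geq-\sum_{j\text{ free}}\sum_kw_{jk}^2D_{jk}^2.$$

Grouping each move with its reverse shows that the right side has expectation $-\sum_sc_sh_s\|\partial_sf\|_{2,s}^2$. This cancels the $h_s$ term in (i).

(iii) *Different targets move without conflict.* Such a pair determines a switch $s=(k,i,j)$, a switch $s'=(k',i',j')$ of its reduced instance, and an assignment $\sigma'$ of the remaining targets. Conversely, each triple $(s,s',\sigma')$ arises exactly once at each of the four states that place $k$ in $\{i,j\}$ and $k'$ in $\{i',j'\}$.

At each of these four states, the stationary probability times the two rates equals

$$w(\sigma')w_{ik}w_{jk}w_{i'k'}w_{j'k'}/Z.$$

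The four products of increments sum to $(\partial_{s'}\partial_sf(\sigma'))^2$. By (8) for the reduced instance, this class has expectation $\sum_sc_s\mathcal E_s(\partial_sf)$.

Adding the three classes proves the lemma. ■

**Lemma 2:** For every $f$,

$$\operatorname{Var}f\leq\sum_sc_s\mathbb E_s\big[(\partial_sf)^2/\kappa_s\big]\leq\mathcal E(f).$$

*Proof:* By irreducibility there is a $g$ with $\mathcal Lg=f-\mathbb Ef$. Cauchy–Schwarz and Lemma 1 give

$$\operatorname{Var}f=\langle f,\mathcal Lg\rangle=\sum_sc_s\mathbb E_s[\partial_sf\,\partial_sg]\leq\Big(\sum_sc_s\mathbb E_s\big[(\partial_sf)^2/\kappa_s\big]\Big)^{1/2}\|\mathcal Lg\|_2.$$

Now use $\|\mathcal Lg\|_2^2=\operatorname{Var}f$ and $\kappa_s\geq1$. ■

Lemma 2 proves the gap bound. It discards the term $\mathcal E_s(\partial_sf)$, which we now use for an induction.

**Lemma 3:** Let $B=\rho^{20}$. For every $\rho$-bounded instance, every integer $1\leq r\leq\rho$, and every $f$,

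$$r\|f\|_2^2\leq\mathcal E(f)+B^r\|f\|_1^2.\tag{9}$$

*Proof:* We begin with some crude estimates. Deleting one target or measurement reduces $Z$ by a factor of at most $1+n\rho\leq\rho^2$. Hence $Z/Z_s\leq\rho^6$ and $Z\leq\rho^{2K}$, so $\pi_{\min}\geq\rho^{-3K}$.

Put $h=f-\mathbb Ef$ and $g=\int_0^\infty P_th\,dt$, so that $\mathcal Lg=h$. We have $\|h\|_2\leq\pi_{\min}^{-1/2}\|h\|_1$. The gap bound and $L^1$ contraction then give

$$\|P_th\|_1\leq\min\{1,e^{-t}\pi_{\min}^{-1/2}\}\,\|h\|_1.$$

Integrating and using $\|h\|_1\leq2\|f\|_1$, we obtain

$$\|g\|_1\leq(2+3K\log\rho)\|f\|_1\leq\rho^2\|f\|_1.$$

For each switch, $\|\partial_sg\|_{1,s}\leq\rho(Z/Z_s)\|g\|_1$ and $c_s\leq\rho^2Z_s/Z$. There are at most $\rho^3$ switches, so

$$\sum_sc_s\|\partial_sg\|_{1,s}^2\leq\rho^{13}\|g\|_1^2\leq\rho^{17}\|f\|_1^2.\tag{10}$$

We now induct on $r$, simultaneously for all $\rho$-bounded instances. The case $r=1$ follows from Lemma 2. Assume (9) for $r$, where $r+1\leq\rho$. Reduced instances are $\rho$-bounded, so (9) applies to each $\partial_sg$. Lemma 1, (8), and (10) give

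$$\operatorname{Var}f=\|\mathcal Lg\|_2^2\geq(r+1)\mathcal E(g)-\rho^{17}B^r\|f\|_1^2.$$

Since $\mathcal L$ is positive semidefinite, we also have

$$2\operatorname{Var}f=2\langle f,\mathcal Lg\rangle\leq\frac{\mathcal E(f)}{r+1}+(r+1)\mathcal E(g).$$

Together these give $\operatorname{Var}f\leq\mathcal E(f)/(r+1)+\rho^{17}B^r\|f\|_1^2$. Add $(\mathbb Ef)^2\leq\|f\|_1^2$ and multiply by $r+1$. The inequality $(r+1)(1+\rho^{17}B^r)\leq B^{r+1}$ completes the induction. ■

To finish the proof of Theorem 1, let $f_t$ be the density of the chain started from any state, and put $u(t)=\|f_t\|_2^2$. Then $\|f_t\|_1=1$, the function $u$ is nonincreasing, and $u(0)\leq\pi_{\min}^{-1}\leq B^K$.

Put $v=\log_B(u/2)\leq K$. While $v\geq1$, apply (9) with $r=\lfloor v\rfloor\geq v/2$. Since $B^r\leq u/2$, it gives $\mathcal E(f_t)\geq ru/2$. By (6), $u'\leq-ru$, and hence

$$v'\leq-\frac{v}{2\log B}.$$

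It follows that $u\leq2B$ by time $t_0=2\log B\log K$. By the gap bound, the total variation distance at time $t_0+t$ is at most $\frac12\sqrt{2B}\,e^{-t}$. Therefore

$$\tau(\delta)\leq40\log\rho\log K+10\log\rho+\log\delta^{-1}\leq50\log^2\rho+\log\delta^{-1}.\qquad■$$

### B. Proof of Theorem 2

We need some consequences of the correlation inequalities of [15], and we include their proof.

**Lemma 4:** The following hold for every instance.

(a) Dividing the weights of each measurement $j$ by a number $t_j\geq1$ does not increase $\Phi$.

(b) If $X=\sum_{j\text{ free}}\xi_j$ with $\xi_j\in[0,1]$, then $\log\mathbb E_\pi e^{zX}\leq(e^z-1)\mathbb E_\pi X$ for all real $z$.

(c) Multiplying the weights $w_{jk}$, $j\geq1$, of a target $k$ by a common factor $u\geq1$ increases no $x_j$.

(d) $\beta_{0k}\Phi_k\leq1-\beta_{0k}$.

*Proof:* View associations as matchings. Take a pair $(\omega,\omega')$ with $j$ free in $\omega'$. The component of $j$ in their symmetric difference is a path starting at $j$, possibly with no edges. The path enters targets along edges of $\omega$ and measurements along edges of $\omega'$. It therefore contains no target missed in $\omega$, and no measurement other than $j$ that is free in $\omega'$.

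Exchange the two matchings along this path. The operation is injective, preserves $w(\omega)w(\omega')$, and makes $j$ free in the first matching. It follows that, for $i\neq j$,

$$\pi(i,j\text{ free})\leq x_ix_j,\qquad\pi(j\text{ free},\,k\text{ missed})\geq x_j\beta_{0k}.\tag{11}$$

For $t\in(0,\infty)^N$, let $H(t)=\log\mathbb E_\pi\prod_{j\text{ free}}t_j$. The distribution tilted by this product is the posterior for the weights $w_{jk}/t_j$. If $x_j(t)$ denotes its free probabilities, then $\partial H/\partial t_j=x_j(t)/t_j$. The mixed second derivatives of $H$ are nonpositive by (11) for the tilted instance. The pure second derivatives equal $-(x_j(t)/t_j)^2$ and are also nonpositive.

The load of the tilted instance is $\sum_jd_j\,\partial H/\partial t_j$. It is nonincreasing in each coordinate of $t$, which proves (a).

For (b), take $t_j=e^{z\xi_j}$. All the differences $t_j-1$ have the same sign, so $H$ is concave on the segment from $(1,\dots,1)$ to $t$. Thus

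$$H(t)\leq\sum_j(e^{z\xi_j}-1)x_j\leq(e^z-1)\sum_j\xi_jx_j.$$

For (c), the derivative of $x_j$ with respect to $\log u$ is minus the covariance of the events "$j$ is free" and "$k$ is missed." It is nonpositive by (11).

For (d), multiply the second inequality in (11) by $w_{jk}$. Its left side becomes $\beta_{jk}$. Now sum over $j\geq1$. ■

*Accuracy.* We have $\beta_{jk}\leq w_{jk}$ and $|E|\leq n^2/4$. Step 1 of Algorithm 2 therefore conditions $\pi$ on an event of probability at least $1-\delta/4$. This changes $\pi$ by at most $\delta/4$ in total variation. It at most doubles each $x_j$, and hence the load.

Every stage instance is $\rho$-bounded, since its positive weights lie between $\delta/(n^2KR)$ and $R$. By Theorem 1, stage $i$ ends within distance $1/\rho$ of its stationary distribution $\pi^{(i)}$, whatever its initial state. No weight is capped in the last stage. The total error is thus at most $\delta/4+1/\rho\leq\delta$.

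*Cost.* With $d_j$ computed after step 1, put

$$J_i(\omega)=\sum_{j\text{ free}}\min\{d_j,2^i\}.$$

The jump rate in stage $i$ is at most $K+J_i$, and $J_i\leq\rho$ at every state. By Lemma 4(a),

$$\mathbb E_{\pi^{(i)}}J_i\leq2\Phi.\tag{12}$$

In stage 0 we have $J_0\leq N$. For $i\geq1$,

$$\frac{\pi^{(i-1)}(\omega)}{\pi^{(i)}(\omega)}=\frac{\prod_{j\text{ free}}\zeta_j}{\mathbb E_{\pi^{(i)}}\prod_{j\text{ free}}\zeta_j},\qquad\zeta_j=\frac{\max\{1,d_j/2^{i-1}\}}{\max\{1,d_j/2^i\}}\in[1,2].$$

The expectation in the denominator is at least one. Moreover, $\zeta_j>1$ only if $d_j>2^{i-1}$, so $\log\zeta_j\leq\min\{d_j,2^{i-1}\}/2^{i-1}$. With (12), this gives

$$\mathrm{KL}(\pi^{(i-1)}\|\pi^{(i)})\leq\frac{2\Phi}{2^{i-1}}.$$

Suppose first that stage $i$ starts exactly from $\pi^{(i-1)}$. Apply (7) and Lemma 4(b) to $J_i/2^i$. At every time during the stage,

$$\mathbb EJ_i\leq2^i\,\mathrm{KL}(\pi^{(i-1)}\|\pi^{(i)})+(e-1)\mathbb E_{\pi^{(i)}}J_i\leq8\Phi.$$

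The actual initial law is within $1/\rho$ of $\pi^{(i-1)}$, which adds at most one to this expectation.

The expected jump rate is therefore $O(n+\Phi)$ throughout the algorithm. There are $O(\log\rho)$ stages. Each has setup cost $O(m)$, lasts $O(\log^2\rho)$ units of clock time, and spends $O(\log n)$ operations per jump. This proves the theorem. ■

### C. Proof of Theorem 3

Apply Lemma 4(b) to $S_k/R$. The usual Chernoff argument gives

$$\pi(S_k\leq\Phi_k/2)\leq e^{-\Phi_k/(8R)},\qquad\pi(S_k\geq z)\leq e^{-z/(2R)}\quad\text{for }z\geq4\Phi_k.\tag{13}$$

*Accuracy.* Call the sample $\omega^\circ$ *regular* if $S_k(\omega^\circ)\leq\max\{b,4\Phi_k\}$ for every $k$. By (13) and Theorem 2, it fails to be regular with probability at most $(K+1)\delta$. Fix a regular $\omega^\circ$.

If $a_k<1$, then $b<S_k(\omega^\circ)\leq4\Phi_k$. Since $b\geq32R\geq32$, both $R$ and $1/a_k$ are at most $\Phi_k/8$. Consider a move of $k$ from a state $\omega$ with $S_k(\omega)>\Phi_k/2$. The corresponding switch has

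$$\kappa_s\geq S_k(\omega)-R\geq1/a_k.$$

The states with $S_k\leq\Phi_k/2$ have probability at most $e^{-b/(32R)}=\delta$. At any state, the weights of the available moves of $k$ sum to at most $nR$. For targets with $a_k=1$, the inequality $\kappa_s\geq1/a_k$ always holds.

Let $\mathcal E^a$ and $P^a_t$ belong to $\mathcal M(w,a)$. The first inequality of Lemma 2 now gives, for every $f$ with values in $[0,1]$,

$$\operatorname{Var}f\leq\mathcal E^a(f)+\Gamma,\qquad\Gamma=n^2R\delta=\frac{\epsilon_1^2\epsilon_2^2}{1000}.\tag{14}$$

Let $f$ be the indicator of $\omega(k)=j$. The function $P_t^af$ takes values in $[0,1]$. Hence (6) and (14) imply

$$\operatorname{Var}P_t^af\leq e^{-2t}\beta_{jk}+\Gamma.$$

By reversibility, the stationary autocovariance of $f$ at lag $t$ equals $\operatorname{Var}P^a_{t/2}f$. The stationary time average over $[0,T]$ thus has mean $\beta_{jk}$ and variance at most $2\beta_{jk}/T+\Gamma$. By Chebyshev's inequality, it violates (4) for this pair with probability at most

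$$\frac{2}{T\epsilon_1^2\epsilon_2}+\frac{\Gamma}{\epsilon_1^2\epsilon_2^2}=0.051.$$

Allowing for an irregular $\omega^\circ$ and for the error in the law of $\omega_0$ adds at most $(K+2)\delta\leq0.001$. One repetition therefore fails for a given pair with probability below $1/16$. The median fails with probability at most $2^M16^{-M/2}=2^{-M}\leq\eta/m$. A union bound over at most $m$ pairs proves the accuracy claim.

*Cost.* Given the speeds, the stationary mean jump rate is at most $K+\sum_ka_k\Phi_k$. The error in the law of $\omega_0$ adds at most $n^2R\delta\leq1$.

We always have $a_k\Phi_k\leq\Phi_k$. If $S_k(\omega^\circ)>\Phi_k/2$, we also have $a_k\Phi_k\leq2b$. By (13),

$$\mathbb E[a_k]\Phi_k\leq2b+\Phi_k\big(e^{-\Phi_k/(8R)}+\delta\big)\leq2b+8R+1\leq3b.$$

The expected jump rate is thus $O\big(K+\ell\sum_k\min\{\Phi_k,R\}\big)$. Multiply by $T$ and by the cost $O(\log n)$ of a jump. Adding the two calls to Algorithm 2 and multiplying by $M$ gives the stated time. ■

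### D. Proof of Theorem 4

By (1), the conditional law of the true association given the scan is $\pi$. Its free measurements are exactly the false alarms. Therefore

$$\Phi_k=\mathbb E\Big[\sum_{j:\ y_j\text{ is a false alarm}}\frac{p_kq_k(y_j)}{(1-p_k)\lambda(y_j)}\ \Big|\ y\Big].$$

Average over the scan. The false alarms form a Poisson process of intensity $\lambda$, so

$$\mathbb E\,\Phi_k=\int\frac{p_kq_k(z)}{(1-p_k)\lambda(z)}\,\lambda(z)\,dz=\frac{p_k}{1-p_k}.$$

Summing over $k$ gives the identity. By Markov's inequality, $\Phi\leq K/(\gamma(1-p_{\mathrm d}))$ with probability at least $1-\gamma$. Theorem 3 then gives the running time. ■

### E. Proof of Theorem 5

Primes refer to the model with detection probability $p'=K/(K+1)$. For an association with $z$ missed targets, the density (1) under $p_{\mathrm d}$ equals $(p_{\mathrm d}/p')^K\theta^z$ times the density under $p'$. Exact proposals from $\pi'$ would therefore yield an exact posterior sample. All the approximate proposals can be coupled with exact ones, except on an event of probability at most $\sum_i\delta/(2i^2)<\delta$. This proves the accuracy claim.

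Let $\alpha(y)=\mathbb E_{\pi'}\theta^z$, which is positive on scans of positive density. Every proposal with index $i\geq\alpha^{-1/2}$ is accepted with probability at least $\alpha/2$. Whether proposal $i$ is reached is independent of its cost. By Theorem 2, the expected total time is $\tilde O((m+\Phi')/\alpha)$, where the hidden factors include powers of $\log(2/\alpha)$.

It remains to bound this quantity on typical scans. Sum the density identity over associations and use $(p_{\mathrm d}/p')^K\leq(1+1/K)^K\leq e$. The density of the scan under $p_{\mathrm d}$ is then at most $e\,\alpha(y)$ times its density under $p'$. With Theorem 4, we obtain

$$\mathbb E[1/\alpha]\leq e,\qquad\mathbb E[\Phi'/\alpha]\leq e\,\mathbb E'\Phi'=eK^2.$$

By Markov's inequality, both $1/\alpha\leq2e/\gamma$ and $\Phi'/\alpha\leq2eK^2/\gamma$ hold with probability at least $1-\gamma$. ■
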